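# Gradient descent finds the optimal predictor for regression mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pathak, Sen, Kong and Das showed that a transformer can represent the Bayes-optimal predictor for a mixture of linear regressions, and observed that training appears to find it. We prove that noisy stochastic gradient descent does find it, in polynomial time and from any initialization, in a widened version of their circuit. The weights of the circuit are written as cumulative sums of the trainable parameters, and the objective is the next-label log loss with ordinary weight decay. Our main theorem is that every approximate local minimum of this objective recovers the mixture. With training batches of length $K$ and regression vectors spanning $r$ dimensions, the Wasserstein error is $\widetilde O(r/\sqrt K)$ in any ambient dimension. The theorem needs no separation, no minimum mixing weight and no correctly specified linear model. Under the Gaussian linear model, the trained circuit has near-optimal mean squared error at every prompt length. We also show that bad local minima appear if the cumulative sums are removed or if $K<3r$.

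## 1 Introduction

In federated learning and in recommendation systems, each user supplies a batch of examples that is too small to fit a model on its own. A common remedy is to assume that users belong to $m$ subpopulations, each with its own regression function. The learner estimates the mixture from many batches, and then predicts for a new user from that user's few examples.

Known polynomial-time methods for this problem are specialized combinations of subspace estimation and clustering (Kong et al., 2020a; Jain et al., 2023). Pathak et al. (2023) asked whether a neural architecture trained by gradient descent could replace them. They constructed a transformer that computes the optimal predictor when the true regression vectors are written into its weights. Their evidence that training finds such weights was experimental.

There is reason to doubt that training always succeeds. Mixture likelihoods have bad local optima with as few as three components (C. Jin et al., 2016). Convergence guarantees for many components assume separation, together with an initialization that already places a fitted component near each true one (Kwon and Caramanis, 2020; Zhou et al., 2025).

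This leads to our question: *can the circuit of Pathak et al. be parameterized so that gradient descent learns every mixture, wherever it starts?* We show that it can. It is enough to widen the circuit and express its weights as cumulative sums.

**Our contributions:**

- We prove that every approximate local minimum of the training objective is close to the true mixture (Theorem 1). Subpopulations may have different covariate laws, different noise levels and nonlinear regression functions.
- We deduce that noisy SGD learns the mixture in polynomial time from any initialization (Theorem 2). All parameters are updated together with one step size.
- We show that the trained circuit is nearly Bayes-optimal at all prompt lengths, including lengths never seen in training, and under covariate shift (Theorem 3).
- We show that the parameterization matters, and that the training length in Theorem 1 must grow with $r$ (Proposition 1).

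Our setting differs from the experiments of Pathak et al. in three ways. We train only the weights of the circuit that depend on the mixture. We train with log loss, although we evaluate with squared loss. Finally, the required width is a large polynomial, which we have not optimized.

**Related work:** In our parameterization, weight decay becomes the elastic penalty of Durbin and Willshaw (1987). The penalty is theirs; what we add is the guarantee for all approximate local minima. Appendix A discusses this connection and earlier work on mixtures and on transformer training.

### 1.1 Generative model for data

There are $m$ laws $\mathcal D_1,\dots,\mathcal D_m$ on $\mathbf R^d\times\mathbf R$, with arbitrary positive weights $\pi_1,\dots,\pi_m$ summing to one. A training batch is generated by drawing an index $J$ with these weights and then $K\ge2$ independent pairs $(x_i,y_i)$ from $\mathcal D_J$. We stack the pairs as $X\in\mathbf R^{K\times d}$ and $Y\in\mathbf R^K$.

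For a function $t$ of a standard Gaussian vector $\zeta$, write $\mathcal Lt=\operatorname{tr}\nabla^2t-\langle\zeta,\nabla t\rangle$.

**Assumption 1.** For some $B\ge2$, each $\mathcal D_j$ is the law of $T_j(\zeta)$, where $T_j$ is twice continuously differentiable. For every unit vector $e$, the function $t=\langle e,T_j\rangle$ has $\|\nabla t\|\le B$, and both $t(\zeta)$ and $\mathcal Lt(\zeta)$ have sub-Gaussian norm at most $B$. Moreover, $\Sigma_j:=\mathbf E_{\mathcal D_j}[xx^\top]\succeq B^{-2}I$.

Throughout, $C$ denotes a quantity that depends only on $B$, at most polynomially, and may change from line to line. Our target is the law of the best linear predictor,
$$
\pi:=\sum_{j=1}^m\pi_j\delta_{w_j^\star},\qquad w_j^\star:=\Sigma_j^{-1}\mathbf E_{\mathcal D_j}[xy].
$$
Assumption 1 gives $\|w_j^\star\|^2\le B^2\mathbf E_{\mathcal D_j} y^2\le C$. Let $r$, with $1\le r\le\min(m,d)$, be the dimension of a subspace containing all the $w_j^\star$.

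The model of Pathak et al. has $x\sim\mathsf N(0,I_d)$ and $y\mid x\sim\mathsf N(\langle w_j^\star,x\rangle,\sigma^2)$. Once the labels are rescaled so that $\|w_j^\star\|\le1$ and $\sigma\le1$, it satisfies Assumption 1 with $B=3$. The assumption also permits nonlinear regression functions such as $\langle v,\tanh(Vx)\rangle$ with Gaussian $x$, and well-conditioned nonlinear features such as $x=\tanh(V\zeta)$, for bounded $\|v\|$ and $\|V\|_{\rm op}$.

A *prompt* of length $k$ is $P=(x_1,y_1,\dots,x_k,y_k,x_{k+1})$. For a prior $\nu=\sum_a\rho_a\delta_{u_a}$ and Gaussian noise of variance $\sigma^2$, the posterior mean predictor is
$$
f^\star_\nu(P)=\sum_aq_a\langle u_a,x_{k+1}\rangle,\qquad q_a\propto\rho_a\exp\Big(-\frac1{2\sigma^2}\sum_{i=1}^k(y_i-\langle u_a,x_i\rangle)^2\Big).\tag{1}
$$

### 1.2 The trainable circuit

The transformer of Pathak et al. evaluates (1). It forms residuals by an affine map, squares them, sums over positions, applies a softmax and takes a weighted average. Nonuniform weights $\rho_a$ require only a bias before the softmax. The mixture enters through this bias and the affine map, and these are the weights we train.

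Fix a width $n$ and a scale $\sigma\in(0,1]$, and put $N:=K/\sigma^2$. We call the indices $a\in[n]$ *slots*. The parameters are $\theta=(\theta_1,\dots,\theta_n)$ with $\theta_a\in\mathbf R^{d+1}$. Define
$$
z_a=(u_a,c_a):=\frac{\theta_1+\dots+\theta_a}{\sqrt n}\in\mathbf R^d\times\mathbf R,\qquad \rho:=\operatorname{softmax}(Nc).\tag{2}
$$
Thus $z_a$ is a trainable linear map applied to the positional code $n^{-1/2}(1,\dots,1,0,\dots,0)$. The circuit stores the prior $\pi_\theta:=\sum_a\rho_a\delta_{u_a}$ and predicts with $f_\theta:=f^\star_{\pi_\theta}$.

At each position it assigns the next label the law $\sum_aq_a\mathsf N(\langle u_a,x_{k+1}\rangle,\sigma^2)$. The log losses over a training batch telescope. Up to an additive constant, their sum divided by $N$ is
$$
\ell(\theta;X,Y)=-\frac1N\log\sum_{a=1}^n\rho_ae^{-NR_a},\qquad R_a:=\frac{\|Y-Xu_a\|^2}{2K}.
$$
The training objective is
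$$
F(\theta):=\mathbf E\,\ell(\theta;X,Y)+\frac\lambda2\|\theta\|^2,\qquad\lambda:=n^{-1/2}.
$$

## 2 Optimization

In this section, we show that $F$ has no bad local minima. Call $\theta$ an *approximate local minimum* if
$$
\|\nabla F(\theta)\|\le n^{-3}\quad\text{and}\quad\nabla^2F(\theta)\succeq-\lambda I.
$$
Let $W_1$ denote the Wasserstein-1 distance for the Euclidean norm.

**Theorem 1.** *Suppose that Assumption 1 holds, $n\ge(mK/\sigma^2)^{10}$ and $K\ge C\log n$. Then every approximate local minimum $\theta$ satisfies $\max_a\|u_a\|\le C$ and*
$$
W_1(\pi_\theta,\pi)\le Cr\sqrt{\frac{\log n}{K}}.
$$

The proof is in Appendix B.

Neither the conditions nor the bound involve $d$, so each batch may be far too short to estimate a regression vector. Only an upper bound on $m$ is needed to choose $n$. The scale $\sigma$ need not match the noise in the data.

Now consider minibatch SGD with weight decay and Gaussian noise,
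$$
\theta^{(t+1)}=\theta^{(t)}-\eta\Big(\frac1b\sum_{i=1}^b\nabla\ell(\theta^{(t)};X^{t,i},Y^{t,i})+\lambda\theta^{(t)}+\xi_t\Big),\qquad\xi_t\sim\mathsf N(0,s^2I),\tag{3}
$$
where each step uses $b$ fresh batches.

**Theorem 2.** *Under the conditions of Theorem 1, fix any $\theta^{(0)}$ and $\delta\in(0,1)$. One can choose $\eta,s,b,T$ as functions of $(n,d,B,\|\theta^{(0)}\|,1/\delta)$, with $b$ and $T$ polynomially bounded, so that the following holds with probability at least $1-\delta$. At least half of the first $T$ iterates of (3) are approximate local minima, and hence satisfy the conclusion of Theorem 1.*

The proof is in Appendix C.

To see the idea behind Theorem 1, note that the weight decay equals $\frac{\sqrt n}2\sum_a\|z_a-z_{a-1}\|^2$, with $z_0=0$. The slots therefore form a chain joined by springs. The usual bad minimum of a mixture model has one slot serving several subpopulations while the other slots go unused. We exclude this in three steps.

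First, the equation $\nabla F=0$, read along the chain, is a discrete form of Newton's law. It has an almost conserved energy, which prevents any slot from receiving more than a tiny share of the average softmax weight. A typical subpopulation therefore uses slots spread over a long stretch of the chain.

Second, we perturb the chain by a slow oscillation, which costs little spring energy. If the slots fit their subpopulations poorly, some improve and others get worse. The softmax moves weight toward those that improve, and this gives negative curvature. The difficulty is that the softmax might be nearly one-hot on every batch, with a winner that changes from batch to batch. A Gaussian isoperimetric argument shows that near-ties then occur often enough.

Third, stationarity in the biases makes the stored weights $\rho_a$ match the frequencies with which the slots are used.

## 3 Prediction

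### 3.1 The trained circuit is near-optimal at every prompt length

Consider test prompts with $w\sim\pi$ and $y_i\mid x_i\sim\mathsf N(\langle w,x_i\rangle,\sigma^2)$, where $\sigma$ is now the true noise level. The covariates are i.i.d. and independent of $w$. They may follow any law with sub-Gaussian norm at most $B$ and $\mathbf E[xx^\top]\succeq B^{-2}I$. The predictor $f_\pi^\star$ minimizes $\mathrm{MSE}_k(f):=\mathbf E(f(P)-y_{k+1})^2$.

**Theorem 3.** *Let $\varepsilon\in(0,1)$. Suppose that the conditions of Theorem 1 hold and that $K\ge Cr^2\log^2n/(\sigma^2\varepsilon^3)$. Then every approximate local minimum satisfies*
$$
\sup_{k\ge0}\big\{\mathrm{MSE}_k(f_\theta)-\mathrm{MSE}_k(f_\pi^\star)\big\}\le\varepsilon .
$$

The proof is in Appendix D.

The conditions are met by $K=\widetilde O(r^2/(\sigma^2\varepsilon^3))$ and $n=\lceil(mK/\sigma^2)^{10}\rceil$, where $\widetilde O$ hides logarithms of $m/(\sigma\varepsilon)$. In the model of Pathak et al., the iteration (3) started at zero thus reaches an $\varepsilon$-optimal predictor using $\operatorname{poly}(m,d,1/\sigma,1/\varepsilon,1/\delta)$ samples and arithmetic operations. The guarantee includes short prompts, for which the subpopulation cannot be identified and the mixing weights matter.

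### 3.2 Which ingredients are needed?

Theorem 1 fails without the cumulative sums, and it fails for short training batches.

**Proposition 1.** *There are absolute constants $c_0,C_0>0$ such that the following hold.*

*(a) Take the Gaussian linear model with $d=1$ and $\pi=\frac12(\delta_{1/2}+\delta_1)$. Replace the cumulative sums in (2) by $z_a=\theta_a$. For every $n\ge2$ and every weight decay $\lambda\in[C_0ne^{-c_0K},1]$, the objective has a local minimum with $W_1(\pi_\theta,\pi)\ge1/10$.*

*(b) Let $\pi$ be uniform on $\{\pm e_j/2\}_{j\le r}$, with $x\sim\mathsf N(0,I_r)$ and noiseless labels, and use the circuit (2) with $\sigma=1$. If $K<3r$, then for every $n$ the point $\theta=0$ is a strict local minimum of $F$ with $W_1(\pi_\theta,\pi)=1/2$.*

The proof is in Appendix E.

## 4 Discussion

We have shown that the posterior mean circuit can be trained to near-optimality on every mixture in a broad class, by noisy SGD on a next-label loss. The change that makes this possible is a linear reparameterization, which leaves the set of representable predictors unchanged.

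Several questions remain. The training length needed in Theorem 1 lies between order $r$ and order $r^2$, up to logarithms. When $r$ is close to $m$, specialized algorithms work with shorter batches than ours. Our proof uses the telescoping of the log loss, so it does not cover training with squared loss. It would also be interesting to know whether the weights that we hold fixed can be learned at the same time.

## A Related work

Earlier work falls into three groups: (i) specialized algorithms for regression mixtures, (ii) guarantees for local search and transformer training, and (iii) chains of mixture components.

In group (i), Kong et al. (2020a) and Jain et al. (2023) give polynomial-time algorithms that need some batches of length about $\sqrt m$. Kong et al. (2020b) shorten the batches using higher moments. Implicit moment methods give polynomial-time density estimation from single examples with Gaussian covariates (Diakonikolas and Kane, 2025; arXiv:2612.50967). These results do not address training a predictor by gradient descent.

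In group (ii), EM converges globally for two symmetric regressions (Kwon et al., 2019). For more components, Kwon and Caramanis (2020) and Ghosh et al. (2020) require separation and a good initialization. Candocia et al. (2026) use separation and a least-squares warm start for mixtures of linear experts.

The closest result to ours is that of Zhou et al. (2025) for overparameterized Gaussian mixtures. They need far fewer fitted components than we do, and they obtain convergence to the exact mixture. They assume separation of order at least $\sqrt{dn}$ and a minimum weight, initialize at data points, and re-solve for the weights at each step. To our knowledge, no earlier result covers arbitrary initialization for regression mixtures with many unseparated components.

For transformers, Zhang et al. (2024) prove that gradient flow trains one linear attention layer for in-context regression. Y. Jin et al. (2024) extend that analysis to a mixture model. The resulting predictors are linear in the labels, so they differ from (1).

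In group (iii), the spring penalty comes from the elastic net for the travelling salesman problem (Durbin and Willshaw, 1987). Durbin et al. (1989) and Simmen (1991) studied its equilibria, including some that are not valid tours. Tibshirani (1992) fitted mixtures along smooth curves. Splitting a cluster along a direction of negative curvature is the mechanism of deterministic annealing (Rose et al., 1990). The integration by parts in Lemma 1 below is a standard device from spin glass theory (Talagrand, 2011).

## B Proof of Theorem 1

Section B.1 sets up notation and states three propositions. Section B.2 derives the theorem from them, and Sections B.3–B.5 prove them.

### B.1 Properties of approximate local minima

Fix an approximate local minimum, and put
$$
\mu:=\sqrt n,\qquad\tau:=n^{-5/2},\qquad\kappa:=\sqrt{\log n/K}.
$$
For a sequence $(v_a)_{a\in[n]}$, set $v_0=0$, $\Delta v_a=v_a-v_{a-1}$ and $\|\Delta v\|^2=\sum_a\|\Delta v_a\|^2$.

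Let $q_a\propto\rho_ae^{-NR_a}$ be the softmax weights on a full training batch. Given $(J,X,Y)$, draw a random slot $A\sim q$. We write $\mathbf E_j$ for expectation given $J=j$, and define
$$
\bar q_a:=\mathbf Eq_a,\quad s_a:=\rho_a-\bar q_a,\quad g_a:=\frac{X^\top(Xu_a-Y)}K,\quad\gamma_{ja}:=\mathbf E_jg_a=\Sigma_j(u_a-w_j^\star).
$$
Let $\Pi$ be the orthogonal projection onto the $r$-dimensional subspace containing the $w^\star_j$. Our main task is to bound
$$
D:=\mathbf E\|u_A-w_J^\star\|.
$$
For scalars or vectors $h_a$, write $\operatorname{Var}_q(h)=\sum_aq_a\|h_a-\sum_bq_bh_b\|^2$.

**Stationarity.** The gradient of $\mathbf E\ell$ with respect to $z_a$ is $G_a:=(\mathbf E[q_ag_a],\,s_a)$. A direction $\dot z$ corresponds to $\dot\theta=\sqrt n\,\Delta\dot z$, and $\lambda n=\mu$. The gradient condition therefore says that, for every $\dot z$,
$$
\Big|\sum_a\langle G_a,\dot z_a\rangle+\mu\langle\Delta z,\Delta\dot z\rangle\Big|\le\tau\|\Delta\dot z\|.\tag{4}
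$$
Now take $\dot z_a=(\psi_ae,0)$, with $\|e\|=1$ and $|\psi_a|\le1$. The second derivative of $\ell$ in this direction is
$$
\sum_aq_a\psi_a^2\frac{\|Xe\|^2}{K}-N\operatorname{Var}_q(\psi\langle e,g\rangle).
$$
The Hessian condition then gives
$$
N\,\mathbf E\operatorname{Var}_q(\psi\langle e,g\rangle)\le C+2\mu\|\Delta\psi\|^2.\tag{5}
$$

**Concentration.** Consider at most $n^3$ variables $Z_l$, each an average of $K$ i.i.d. variables of sub-exponential norm at most $C$. Put $Z^*=\max_l|Z_l-\mathbf EZ_l|$. Since $K\ge\log n$, Bernstein's inequality (Vershynin, 2018, Section 2.8) and a union bound give
$$
\mathbf P\big(Z^*>C(\kappa+t)\big)\le n^{-4}e^{-t}\quad\text{for all }t\ge0.\tag{6}
$$
In particular, $\mathbf EZ^*\le C\kappa$, $\mathbf E(Z^*-C\kappa)_+\le Cn^{-4}$ and $\mathbf E\max_lZ_l^2\le C$. We apply these bounds conditionally on $J$, using the fact that a product of two sub-Gaussian variables is sub-exponential.

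**Proposition 2.** *We have $\mu\|\Delta u\|^2\le C$, $\ \mu\|\Delta c\|^2\le C\kappa^2$ and $\max_a\|u_a\|\le C$.*

**Proposition 3.** *We have $\mu\max_a\bar q_a\le C/(m^2K)$.*

**Proposition 4.** *We have $\mathbf E\|\Pi\gamma_{JA}\|\le C(\sqrt{r\kappa D}+r\kappa)$.*

### B.2 Proof of Theorem 1

We first bound $D$. Write $\Pi^\perp=I-\Pi$. Let $v_a=\Pi^\perp u_a/\|\Pi^\perp u_a\|$, with $v_a=0$ if the denominator vanishes. This is a subgradient of the convex function $\|\Pi^\perp u\|$ at $u_a$, so $\langle\Delta u,\Delta v\rangle\ge0$. Applying (4) with $\dot z=(v,0)$ gives $\mathbf E\langle v_A,g_A\rangle\le2\tau\sqrt n$. By (6),
$$
\mathbf E\langle v_A,\gamma_{JA}\rangle\le C\kappa.\tag{7}
$$

Fix $j$ and $a$, and put $e=u_a-w_j^\star$. Since $\Pi^\perp e=\Pi^\perp u_a$,
$$
B^{-2}\|e\|^2\le\langle e,\gamma_{ja}\rangle\le\|e\|\,\|\Pi\gamma_{ja}\|+\|\Pi^\perp e\|\,\langle v_a,\gamma_{ja}\rangle .
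$$
If $\langle v_a,\gamma_{ja}\rangle\ge0$, this gives $B^{-2}\|e\|\le\|\Pi\gamma_{ja}\|+\langle v_a,\gamma_{ja}\rangle$. Otherwise it gives $B^{-2}\|e\|\le\|\Pi\gamma_{ja}\|$, and then $|\langle v_a,\gamma_{ja}\rangle|\le C\|e\|\le C\|\Pi\gamma_{ja}\|$. In both cases,
$$
B^{-2}\|u_a-w_j^\star\|\le\langle v_a,\gamma_{ja}\rangle+C\|\Pi\gamma_{ja}\|.
$$
Take expectations at $(j,a)=(J,A)$. By (7) and Proposition 4, we get $D\le C\sqrt{r\kappa D}+Cr\kappa$, and hence $D\le Cr\kappa$. The pair $(u_A,w_J^\star)$ is a coupling, so
$$
W_1\Big(\sum_a\bar q_a\delta_{u_a},\pi\Big)\le Cr\kappa.
$$

It remains to replace $\bar q$ by $\rho$. Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$, and take $\dot z_a=(0,\varphi(u_a))$ in (4). Then $\|\Delta\dot z\|\le\|\Delta u\|$, so Proposition 2 gives
$$
\Big|\sum_a(\rho_a-\bar q_a)\varphi(u_a)\Big|\le(\mu\|\Delta c\|+\tau)\|\Delta u\|\le C\kappa .
$$
Kantorovich duality and the triangle inequality complete the proof. ∎

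### B.3 Proof of Proposition 2

At every parameter value,
$$
-\langle g_a,u_a\rangle=\frac{\langle Xu_a,Y-Xu_a\rangle}K\le\frac{\|Y\|^2}{4K},\qquad-\sum_as_ac_a=\frac1N\sum_a(\bar q_a-\rho_a)\log\rho_a\le\frac{\log n}N.\tag{8}
$$
Taking $\dot z=(u,0)$ and $\dot z=(0,c)$ in (4) gives
$$
\mu\|\Delta u\|^2\le C+\tau\|\Delta u\|\quad\text{and}\quad\mu\|\Delta c\|^2\le\kappa^2+\tau\|\Delta c\|.
$$
These imply the first two claims.

By (6) and $K\ge C\log n$, the following holds outside an event of probability $n^{-4}$: we have $\|Y\|^2\le CK$, and $\|Xu_a\|^2\ge K\|u_a\|^2/(2B^2)$ for all $a$. So there is a radius $C_1\le C$ such that, outside that event, $\langle g_a,u_a\rangle\ge0$ whenever $\|u_a\|\ge C_1$.

Let $\dot u_a$ be $u_a$ minus its projection onto the ball of radius $C_1$. It is a multiple of $u_a$ by a number in $[0,1]$, and it vanishes inside the ball. Using (8) and Cauchy–Schwarz on the exceptional event, we get $\mathbf E\langle g_A,\dot u_A\rangle\ge-Cn^{-2}$.

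The identity minus a convex projection is firmly nonexpansive, so $\langle\Delta u,\Delta\dot u\rangle\ge\|\Delta\dot u\|^2$. Now (4) gives $\mu\|\Delta\dot u\|^2\le Cn^{-2}+\tau\|\Delta\dot u\|$, whence $\|\Delta\dot u\|\le C/n$. Therefore $\|u_a\|\le C_1+\sqrt n\|\Delta\dot u\|\le C$. ∎

### B.4 Proof of Proposition 3

Put $\alpha:=N/\mu$, so that $1/n\le\alpha^2\le1$.

**Neighboring slots are close.** Take $\dot z_b=e\mathbf 1\{b\ge a\}$ in (4), for unit vectors $e\in\mathbf R^{d+1}$. This gives
$$
\Big\|\mu\Delta z_a+\sum_{b\ge a}G_b\Big\|\le\tau.\tag{9}
$$
The sum has norm at most $C$, because $\sum_b|s_b|\le2$ and $\mathbf E\max_b|\langle e,g_b\rangle|\le C$ for each unit $e\in\mathbf R^d$. Hence $\|\Delta z_a\|\le C/\mu$.

By (6), there is a random variable $M\ge1$ with $\mathbf EM^2\le C$ such that, whenever $|a-b|=1$,
$$
|\langle g_a,u_b-u_a\rangle|\le M/\mu\quad\text{and}\quad\|X(u_b-u_a)\|^2/K\le M/\mu^2.
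$$
For such $a$ and $b$,
$$
t:=\log\frac{q_b}{q_a}=N\big(c_b-c_a-\langle g_a,u_b-u_a\rangle\big)-\frac{N\|X(u_b-u_a)\|^2}{2K}.
$$
Thus $|t|\le CM\alpha$, and the last term has size at most $M\alpha^2$. Taylor's theorem gives
$$
|q_b-q_a|\le|t|(q_a+q_b),\qquad|q_b-q_a-tq_a|\le t^2(q_a+q_b).\tag{10}
$$
The same inequalities hold for $\rho$, with $t=N(c_b-c_a)$.

Summing the first inequality in (10) along the chain gives $\max_aq_a\le1/n+CM\alpha\le CM\alpha$. Using it again gives $|q_b-q_a|\le CM^2\alpha^2$, and likewise for $\rho$. Therefore
$$
|s_a-s_{a-1}|\le C\alpha^2\qquad(2\le a\le n).\tag{11}
$$
After taking expectations, the second inequality in (10) gives $s_b-s_a=N\langle G_a,z_b-z_a\rangle$ up to an error of at most $C\alpha^2(\rho_a+\rho_b+\mathbf E[M^2(q_a+q_b)])$. Subtract the cases $b=a+1$ and $b=a-1$, and sum over $a$:
$$
\sum_{a=2}^{n-1}\big|s_{a+1}-s_{a-1}-N\langle G_a,z_{a+1}-z_{a-1}\rangle\big|\le C\alpha^2.\tag{12}
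$$

**An almost conserved energy.** For $2\le a\le n$, define
$$
H_a:=N\mu\|\Delta z_a\|^2-s_a-s_{a-1}.
$$
Then
$$
H_{a+1}-H_a=N\big\langle\mu(\Delta z_{a+1}-\Delta z_a),\,z_{a+1}-z_{a-1}\big\rangle-(s_{a+1}-s_{a-1}).
$$
By (9), the vector $\mu(\Delta z_{a+1}-\Delta z_a)$ is within $2\tau$ of $G_a$. So (12) gives
$$
\sum_{a=2}^{n-1}|H_{a+1}-H_a|\le C\alpha^2+Cn\tau\alpha\le C\alpha^2.
$$
By Proposition 2, the average of the $H_a$ is at most $CN/n\le C\alpha^2$. Consequently,
$$
H_a\le C\alpha^2\qquad(2\le a\le n).\tag{13}
$$

**A maximum principle for the biases.** Let $p_a=\sum_{b<a}s_b$, so that $p_1=p_{n+1}=0$. The last coordinate of (9) says that $|\mu\Delta c_a-p_a|\le\tau$.

Choose $a\in\{2,\dots,n\}$ maximizing $|p_a|$. The increments $s_{a-1}=p_a-p_{a-1}$ and $s_a=p_{a+1}-p_a$ then have a nonpositive product. By (11),
$$
|s_a+s_{a-1}|\le|s_a-s_{a-1}|\le C\alpha^2.
$$
At this index, (13) gives $N\mu(\Delta c_a)^2\le C\alpha^2$, that is, $|\mu\Delta c_a|\le C\sqrt\alpha$. Hence $\max_b|p_b|\le C\sqrt\alpha$, and so $N|\Delta c_b|\le C\alpha^{3/2}$ for every $b$.

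Summing the first inequality in (10) for $\rho$ now gives $\max_a\rho_a\le1/n+C\alpha^{3/2}\le C\alpha^{3/2}$. By the definition of $H_a$,
$$
\bar q_a+\bar q_{a-1}\le\rho_a+\rho_{a-1}+H_a\le C\alpha^{3/2}\qquad(2\le a\le n).
$$
Finally, $\mu\ge(mN)^5$ implies $\mu\alpha^{3/2}=N^{3/2}\mu^{-1/2}\le1/(m^2K)$. ∎

### B.5 Proof of Proposition 4

Given $J=j$, the batch is a function of a standard Gaussian vector $\zeta=(\zeta_1,\dots,\zeta_K)$, through $(x_i,y_i)=T_j(\zeta_i)$. Write $\nabla_\zeta$ for the gradient, or Jacobian, in this vector.

We use the Maurey–Pisier inequality (Pisier, 1986). If $f$ is a $C^1$ map into a Euclidean space and $\zeta'$ is an independent copy of $\zeta$, then
$$
\mathbf E\|f(\zeta)-f(\zeta')\|\le2\,\mathbf E\|\nabla_\zeta f\|_{\rm F}.\tag{14}
$$
This follows by integrating along the quarter circle $\zeta\cos t+\zeta'\sin t$, whose position and velocity are independent standard Gaussians. We also need the following bound, which is proved in Section B.5.1.

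**Lemma 1.** *We have $N\,\mathbf E\operatorname{Var}_q(\nabla_\zeta R)\le C(\kappa D+n^{-4})$.*

**A slow oscillation.** Put $\beta=1/(m^2K)$ and $U_a=\sum_{b\le a}\bar q_b$. Draw $\omega\sim\mathsf N(0,1/\beta)$ independently of everything else, and set
$$
\psi_a:=\sin(\omega U_a),\qquad h_a:=\psi_a\Pi g_a.
$$
Proposition 3 gives $\mu\|\Delta\psi\|^2\le\mu\omega^2\sum_a\bar q_a^2\le C\beta\omega^2$. Sum (5) over an orthonormal basis of the range of $\Pi$, and average over $\omega$. This gives
$$
\mathbf E\operatorname{Var}_q(h)\le Cr/N.\tag{15}
$$
Keeping $J$ and $\omega$ fixed, draw an independent second batch and slot, marked by primes. We bound $S:=\mathbf E\|h_A-h'_{A'}\|$ from above and below.

**Upper bound.** Let $\bar h=\sum_aq_ah_a$. Differentiating the softmax gives
$$
\nabla_\zeta\bar h=\sum_aq_a\nabla_\zeta h_a-N\sum_aq_a(h_a-\bar h)\Big(\nabla_\zeta R_a-\sum_bq_b\nabla_\zeta R_b\Big)^{\!\top}.
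$$
The second term has Frobenius norm at most $N\sqrt{\operatorname{Var}_q(h)\operatorname{Var}_q(\nabla_\zeta R)}$. For the first term, Assumption 1 gives, for each unit vector $e$,
$$
\|\nabla_\zeta\langle e,g_a\rangle\|^2\le\frac C{K^2}\sum_{i=1}^K\big(\langle e,x_i\rangle^2+(\langle u_a,x_i\rangle-y_i)^2\big).
$$
By (6), it follows that $\mathbf E\max_a\|\nabla_\zeta h_a\|_{\rm F}^2\le Cr/K$.

Apply (14) to $\bar h$, conditionally on $(J,\omega)$. With Cauchy–Schwarz, (15) and Lemma 1, we obtain
$$
\begin{aligned}
S&\le2\,\mathbf E\|h_A-\bar h\|+\mathbf E\|\bar h-\bar h'\|\\
&\le C\sqrt{r/K}+2N\sqrt{\mathbf E\operatorname{Var}_q(h)\;\mathbf E\operatorname{Var}_q(\nabla_\zeta R)}\;\le\;C\big(\sqrt{r\kappa D}+r\kappa\big).
\end{aligned}\tag{16}
$$

**Lower bound.** By (6), $\mathbf E\max_a\|\Pi(g_a-\gamma_{Ja})\|\le C\sqrt r\,\kappa$. Hence
$$
S\ge\mathbf E\|\psi_A\Pi\gamma_{JA}-\psi_{A'}\Pi\gamma_{JA'}\|-C\sqrt r\,\kappa.
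$$
Let $\phi(t)=\mathbf E\cos(\omega t)=e^{-t^2/(2\beta)}$. Then $\mathbf E_\omega[\psi_a\psi_b]=\frac12(\phi(U_a-U_b)-\phi(U_a+U_b))$. Since $|\psi_a|\le1$ and $\|\gamma_{ja}\|\le C$, we have for all $j,a,b$,
$$
\begin{aligned}
\mathbf E_\omega\|\psi_a\Pi\gamma_{ja}-\psi_b\Pi\gamma_{jb}\|&\ge\big\|\mathbf E_\omega[\psi_a^2]\,\Pi\gamma_{ja}-\mathbf E_\omega[\psi_a\psi_b]\,\Pi\gamma_{jb}\big\|\\
&\ge\tfrac12\|\Pi\gamma_{ja}\|-C\phi(U_a)-C\phi(U_a-U_b).
\end{aligned}
$$
For any $t$, the sum $\sum_b\bar q_b\phi(U_b-t)$ is a Riemann sum of a function of total variation 2. It is therefore at most $\int\phi+2\max_b\bar q_b\le C\sqrt\beta$. In particular, $\mathbf E\phi(U_A)\le C\sqrt\beta$. Writing $\nu_j(a)=\mathbf E_jq_a$ and using $\pi_j\nu_j(b)\le\bar q_b$, we also get
$$
\mathbf E\phi(U_A-U_{A'})=\sum_{j,a}\nu_j(a)\sum_b\pi_j\nu_j(b)\phi(U_b-U_a)\le Cm\sqrt\beta=\frac C{\sqrt K}.
$$
Since $\omega$ is independent of $(J,A,A')$, we conclude that $S\ge\frac12\mathbf E\|\Pi\gamma_{JA}\|-C\sqrt r\,\kappa$. Combining this with (16) proves the proposition. ∎

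#### B.5.1 Proof of Lemma 1

Condition on $J=j$, and let $\mathcal L$ act on all of $\zeta$. Gaussian integration by parts gives $\mathbf E_j\mathcal Lf=0$ whenever $f$ is $C^2$ and both $\nabla_\zeta f$ and $\mathcal Lf$ are integrable. Assumption 1 ensures this for every function below.

For $\Lambda=\log\sum_a\rho_ae^{-NR_a}$, the chain rule gives
$$
\mathcal L\Lambda=-N\sum_aq_a\mathcal LR_a+N^2\operatorname{Var}_q(\nabla_\zeta R).
$$
Put $R^\star=\|Y-Xw_j^\star\|^2/(2K)$. Since $\mathbf E_j\mathcal L\Lambda=\mathbf E_j\mathcal LR^\star=0$,
$$
N\,\mathbf E_j\operatorname{Var}_q(\nabla_\zeta R)=\mathbf E_j\sum_aq_a\mathcal L(R_a-R^\star).\tag{17}
$$
The difference $R_a-R^\star$ is the batch average of $t_1t_2/2$, where $t_1=\langle u_a-w_j^\star,x\rangle$ and $t_2=\langle u_a+w_j^\star,x\rangle-2y$. The variable
$$
\mathcal L(t_1t_2)=t_1\mathcal Lt_2+t_2\mathcal Lt_1+2\langle\nabla t_1,\nabla t_2\rangle
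$$
has mean zero and sub-exponential norm at most $C\|u_a-w_j^\star\|$. Thus $\mathcal L(R_a-R^\star)\le\|u_a-w_j^\star\|Z^*$ for all $a$, with $Z^*$ as in (6). The right side of (17) is therefore at most $C\kappa\,\mathbf E_j\|u_A-w_j^\star\|+Cn^{-4}$. Averaging over $j$ proves the lemma. ∎

## C Proof of Theorem 2

We use the following result of C. Jin et al. (2021, Theorem 13 and Remark 14 of the arXiv version). Let $f:\mathbf R^p\to\mathbf R$ have $L$-Lipschitz gradient and Hessian, with $f(\theta^{(0)})-\inf f\le L$. Run gradient descent with exact gradients, step size $\widetilde\Theta(1/L)$ and isotropic Gaussian perturbations satisfying $\mathbf E\|\xi_t\|^2=\widetilde\Theta(\epsilon^2)$. Then, for a number of steps $T=\widetilde O(L^2/\epsilon^2)$, with probability at least $1-\delta/3$, half of the iterates satisfy
$$
\|\nabla f\|\le\epsilon\quad\text{and}\quad\nabla^2f\succeq-\sqrt{L\epsilon}\,I.
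$$
The hidden factors are polylogarithmic in $p,L,1/\epsilon$ and $1/\delta$. We need to localize $F$ and to account for minibatches. Below, "polynomial" refers to the quantities listed in Theorem 2; recall that $K\le N\le n$.

**Localization.** By (8), $\langle\theta,\nabla F(\theta)\rangle\ge\lambda\|\theta\|^2-C$ everywhere. So, with $Q=\|\theta^{(0)}\|+C/\lambda$,
$$
\langle\theta,\nabla F(\theta)+\xi\rangle\ge1\quad\text{whenever }\|\theta\|\ge Q\text{ and }\|\xi\|\le1.\tag{18}
$$
Let $f=\chi F\ge0$, where $\chi$ is a smooth radial cutoff equal to one on the ball of radius $Q+2$ and zero outside radius $Q+3$. The loss $\ell$ is built from log-sum-exp functions applied to quadratics whose coefficients have polynomially bounded moments. Hence $f$ and its first three derivatives are bounded by a polynomial $\Gamma$.

Choose polynomially large $L\ge\Gamma$ and $1/\epsilon$ so that:

- the step size is at most $(\Gamma+1)^{-2}$;
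- $\epsilon\le n^{-3}$ and $\sqrt{L\epsilon}\le\lambda$;
- with probability at least $1-\delta/3$, all $T$ perturbations have norm at most one.

On this last event, each step has length at most one. By (18), a step taken from a point with $Q\le\|\theta\|\le Q+1$ changes $\|\theta\|^2$ by at most $-2\eta+\eta^2(\Gamma+1)^2<0$. The iterates thus stay in the ball of radius $Q+1$, near which $f=F$. So the theorem holds for exact gradients, with probability at least $1-2\delta/3$.

**Minibatches.** On this ball, the minibatch gradient has expected error at most $\Gamma'/\sqrt b$, for a polynomial $\Gamma'$. Two Gaussians with covariance $s^2I$ and means at distance $t$ have total variation distance at most $t/s$. We can therefore couple (3) step by step with the exact iteration, so that they separate while in the ball with probability at most $T\Gamma'/(s\sqrt b)$. A polynomially large $b$ makes this at most $\delta/3$. ∎

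## D Proof of Theorem 3

Put $W=W_1(\pi_\theta,\pi)$. By Theorem 1, $W\le Cr\kappa$, and both priors are supported in a ball of radius $C$. In this section, $(X,Y)$ holds the $k$ labeled test examples. Let $\hat w_\pi$ and $\hat w_\theta$ be the posterior means of the regression vector under the two priors, and let $\mathcal E_k$ be the excess MSE.

**Short prompts.** Let $e=\hat w_\pi-\hat w_\theta$, so that $\mathcal E_k\le C\,\mathbf E\|e(X,Y)\|^2$. Couple $w\sim\pi$ and $u\sim\pi_\theta$ with $\mathbf E\|w-u\|=W$. Using the same $X$, couple their label vectors $Y$ and $Y'$ so that
$$
\mathbf P(Y\ne Y')\le\mathbf E\|X(w-u)\|/\sigma\le C\sqrt k\,W/\sigma.
$$
By the defining property of conditional means,
$$
\mathbf E\|e(X,Y)\|^2=\mathbf E\langle e(X,Y),\,w-\hat w_\theta(X,Y)\rangle,\qquad0=\mathbf E\langle e(X,Y'),\,u-\hat w_\theta(X,Y')\rangle.
$$
All vectors here have norm at most $C$. Subtracting the two identities gives
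$$
\mathcal E_k\le C(1+\sqrt k/\sigma)W.\tag{19}
$$

**Long prompts.** Lift the optimal coupling to the indices $(j,a)$, and let $\nu_j$ now denote the conditional law of $a$ given $j$. Then $\nu_j\le\rho/\pi_j$, so $\mathrm{KL}(\nu_j\|\rho)\le\log(1/\pi_j)$.

The posterior $q$ in (1) minimizes $\sum_aq_a\|Y-Xu_a\|^2+2\sigma^2\mathrm{KL}(q\|\rho)$. Compare it with $\nu_J$, and draw $A\sim q$. This gives
$$
\mathbf E\big[\|Y-Xu_A\|^2-\|Y-Xw\|^2\big]\le CkW+2\sigma^2\log m.
$$
Write $Y=Xw+\sigma\xi$ and $v_a=X(u_a-w)$. The quantity in brackets is
$$
\|v_A\|^2-2\sigma\langle\xi,v_A\rangle\ge\tfrac12\|v_A\|^2-2\sigma^2\max_{a:\,v_a\ne0}\frac{\langle\xi,v_a\rangle^2}{\|v_a\|^2}.
$$
Given $(X,w)$, the maximum is over at most $n$ squared standard Gaussians, so its mean is at most $C\log n$. Hence $\mathbf E\|v_A\|^2\le C(kW+\log n)$.

For $k\ge C\log n$, apply (6) with $k$ in place of $K$. With probability at least $1-n^{-4}$, we have $\|v_a\|^2\ge k\|u_a-w\|^2/(2B^2)$ for all $a$. By Jensen's inequality,
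$$
\mathcal E_k\le C\,\mathbf E\|u_A-w\|^2\le C\Big(W+\frac{\log n}k+n^{-4}\Big).\tag{20}
$$
Use (20) for $k\ge C\log n/\varepsilon$ and (19) for smaller $k$. When $K\ge Cr^2\log^2n/(\sigma^2\varepsilon^3)$, both bounds are at most $\varepsilon$. ∎

## E Proof of Proposition 1

**Part (a).** Let $\widetilde F(z)=\mathbf E\ell+\frac\lambda2\|z\|^2$ be the modified objective, and define
$$
F_0(z):=\mathbf ER_1-\frac1N\log\rho_1+\frac\lambda2\|z\|^2.
$$
This function is $\lambda$-strongly convex. Its minimizer $z^0$ has $u_1=\frac3{4(1+\lambda)}\in[\frac38,\frac34]$, and it has $u_a=0$ and $c_a\le c_1$ for $a\ge2$. Moreover,
$$
0\le F_0-\widetilde F=\frac1N\,\mathbf E\log\Big(1+\sum_{a\ge2}e^{NV_a}\Big),\qquad V_a:=c_a-c_1-R_a+R_1.
$$
Suppose $\|z-z^0\|\le0.01$. For either value $w\in\{\frac12,1\}$ and every $a\ge2$,
$$
\mathbf E[V_a\mid w]\le0.02-\tfrac12\big((w-u_a)^2-(w-u_1)^2\big)\le-0.06.
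$$
Each $V_a$ is an affine function, with bounded coefficients, of the two averages $K^{-1}\sum_ix_i^2$ and $K^{-1}\sum_ix_iy_i$. By Bernstein's inequality, $\max_{a\ge2}V_a\le-0.05$ except with probability exponentially small in $K$.

When this holds, the logarithm above is at most $ne^{-N/20}$. Otherwise it is at most $\log n+N\max_a|V_a|$, and $\max_a|V_a|$ has a bounded second moment. Hence $F_0-\widetilde F\le Cne^{-c_0K}$ throughout the ball.

On the boundary of the ball, $F_0\ge F_0(z^0)+\lambda/20000$. For large $C_0$, it follows that $\widetilde F>F_0(z^0)\ge\widetilde F(z^0)$ on the boundary, so $\widetilde F$ has a local minimum inside. At that point every $u_a\le0.76$, which gives $W_1\ge\frac12\cdot0.24>1/10$.

**Part (b).** At $\theta=0$, both $q$ and $\rho$ are uniform, and every $g_a$ equals $g=-X^\top Y/K$. By symmetry $\mathbf Eg=0$, so $\nabla F(0)=0$. In the Hessian, the terms involving the biases cancel. The second derivative in the direction $\dot\theta$ is
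$$
\frac1n\sum_a\|\dot u_a\|^2-K\,\mathbf E\operatorname{Var}_q(\langle g,\dot u\rangle)+\lambda\|\dot\theta\|^2.
$$
A Gaussian fourth-moment computation gives
$$
K\,\mathbf E[gg^\top]=(K+1)\,\mathbf E[ww^\top]+\mathbf E\|w\|^2\,I=\Big(\frac{K+1}{4r}+\frac14\Big)I\preceq I,
$$
since $K+1\le3r$. Thus $\nabla^2F(0)\succeq\lambda I$, and $\theta=0$ is a strict local minimum. Its stored prior is $\delta_0$, which is at distance $1/2$ from $\pi$. ∎
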